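# Finding Mobile Data at Optimal Cost with Extra Search Rounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A searcher must find a token in one of $N$ boxes, each with a known placing probability and a known unlocking cost. Minimizing the expected cost of a search in $D$ rounds is NP-hard, and earlier algorithms compensate by paying more than the optimum. We ask whether the searcher can compensate by waiting instead: how many extra rounds allow an efficient algorithm to pay no more than the best $D$-round strategy?

We give three answers. (i) For algorithm FRO, which unlocks the boxes in non-increasing order of probability over cost, $2D-1$ rounds always suffice, and for every $D\ge2$ there is an instance on which $2D-2$ do not. (ii) For a typical token, whose probabilities are proportional to the costs, a polynomial time algorithm needs only $D+1$ rounds, even when $D$ is part of the input. (iii) For an arbitrary token and any fixed $\delta>0$, no polynomial time algorithm can always manage with $D+D^{1-\delta}$ rounds unless P = NP. This holds even if all the ratios are within a factor $1+1/N$ of each other.

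The second answer rests on a new result for load balancing on $m$ identical machines. For every fixed $\varepsilon>0$, the sum of the squared loads can be approximated within $1+\varepsilon/m$ in polynomial time. The best previous ratio that we know of is $1+O(\log^2m/m)$.

**Keywords:** Partitioning and scheduling, resource augmentation, additive approximation, majorization

## 1. INTRODUCTION

Consider the search game of Bar-Noy, Cheilaris, Feng, and Levin [2]. Box $C_i$ holds the token with probability $p_i$ and costs $w_i$ to unlock. In each round the searcher unlocks a set of boxes, and it stops after the round that reveals the token. Let $\mathrm{OPT}(D)$ be the least expected cost of a strategy with at most $D$ rounds.

The game has two criteria, cost and delay. The algorithms of [2] respect the delay exactly and approximate the cost. We study the opposite compromise: *Given $D$, efficiently find a strategy whose expected cost is at most $\mathrm{OPT}(D)$, using as few rounds as possible.*

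**Example:** Let the costs be $1,3,1$ and the probabilities be $0.2,0.6,0.2$. The best two-round strategy is $\langle\{C_2\},\{C_1,C_3\}\rangle$, with cost $3.8$. All the ratios $p_i/w_i$ are equal, so FRO may be handed the order $C_1,C_2,C_3$. Following this order costs $4.2$ with two rounds and $3.6$ with three. Here one extra round makes up for the bad order.

**Motivation:** In the paging application of [2], the cost measures the load on a cellular network and the rounds measure call setup time. An operator may have a firm budget for the first and some freedom in the second. An approximation ratio does not say how much freedom is needed. When $D$ is large, an extra round may save only a tiny fraction of the cost, so even a PTAS does not answer the question.

**Prior art and related work:** The paper [2] introduced FRO and proved that its ratio for two rounds is $8/7$. It gave a PTAS for two rounds and outlined one for any constant number of rounds. It also identified typical tokens with $L_2$ load balancing, for which [1] gives a PTAS. Comparing an algorithm to an optimum that has fewer resources is known as resource augmentation; see the survey [11]. We know of no earlier use of it in this game.

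The closest work on load balancing is by Chen, Tao, and Verschae [5]. With the average load scaled to $1$, they achieve additive error $O(\log^2m)$ in polynomial time by adapting the iterated rounding of Karmarkar and Karp [9]. They also give a PTAS with running time $2^{\tilde O(\sqrt{1/\varepsilon})}+n^{O(1)}$. We build on the iterated rounding, and on the fact behind that PTAS that rounding errors for this objective can be made quadratic in the precision.

Buchem, Rohwedder, Vredeveld, and Wiese [3] fix the number of jobs of each size class on each machine, and obtain an error of $\varepsilon p_{\max}$ *per machine* for makespan and related objectives; see also [8]. We use the same device, but we need a small error *summed over all machines*. For bin packing, in contrast to our second result, a recent preprint [10] shows that every constant number of extra bins is NP-hard to achieve.

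The merging step in our analysis of FRO comes from preemptive scheduling on uniform machines [7] and from the inductive proof of the Schur–Horn theorem [4].

**Contributions:** Table 1 lists our results. For arbitrary tokens, the number of extra rounds needed in polynomial time is $D^{1-o(1)}$ unless P = NP, and the simple algorithm FRO needs $D-1$. For typical tokens a single extra round suffices. The algorithm that achieves this is polynomial with a very large constant exponent, and we do not propose it for practical use.

| Algorithm | Token | Rounds that suffice | Rounds that do not |
|---|---|---|---|
| FRO | arbitrary | $2D-1$ | $2D-2$ |
| polynomial time | typical | $D+1$ | $D$, unless P = NP |
| polynomial time | arbitrary | $2D-1$ | $D+D^{1-\delta}$, unless P = NP |

**Table 1: Rounds needed to pay at most OPT(D)**

**Paper organization:** Section 2 sets up the notation. Section 3 analyzes FRO. Section 4 treats typical tokens, and Section 5 proves the lower bound for arbitrary tokens. Section 6 lists open problems.

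## 2. PRELIMINARIES

The costs $w_i>0$ and the probabilities $p_i\ge0$ are rational. Scaling either vector does not affect comparisons between strategies, so we do not normalize. The boxes are indexed so that the ratios $r_i=p_i/w_i$ are non-increasing, with ties broken arbitrarily. If a strategy $\mathcal A$ unlocks $C_i$ in round $t(i)$, then

$$\mathrm{cost}(\mathcal A)=\sum_{i,j:\ t(j)\le t(i)}p_iw_j .$$

A strategy *respects the order* if $t$ is non-decreasing. Algorithm FRO finds, by dynamic programming, the cheapest such strategy with at most $D$ rounds [2]. We denote its cost by $\mathrm{FRO}(D)$.

**Waste:** The *waste* of a strategy is its cost minus $\sum_{j\le i}p_iw_j$, the cost of unlocking the boxes one at a time in order. Comparing the two sums pair by pair gives the following.

**Proposition 1.** *The waste is a sum over the pairs $i<j$. A pair contributes $0$ if $t(i)<t(j)$, contributes $r_iw_iw_j$ if $t(i)=t(j)$, and contributes $(r_i-r_j)w_iw_j$ if $t(i)>t(j)$.*

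**Load balancing:** Consider a partition of items with positive sizes into $m$ possibly empty parts. The *load* of a part is its total size. Let $Q$ be the sum of the squared loads, and let $Q_m$ be its minimum.

For a typical token we may take $p_i=w_i$, and then the cost is $\frac12\big((\sum_iw_i)^2+Q\big)$, where the sizes are the $w_i$ and the parts are the rounds [2]. So minimizing the cost is the same as minimizing $Q$.

The *rest* of an item is the load of its part minus its own size. The following exchange properties are standard; compare [1].

**Proposition 2.** *In an optimal partition:*

*(a) the rest of any item is at most the load of any part;*

*(b) if one item is smaller than another, then its rest is at least as large;*

*(c) an item whose size is at least the average load is alone in its part.*

*Proof.* Moving an item of size $x$ and rest $R$ to another part of load $L$ changes $Q$ by $2x(L-R)$, which gives (a). Swapping items of sizes $x<x'$ and rests $R,R'$ between two parts changes $Q$ by $2(x'-x)(R-R')$, which gives (b). Both claims are trivial within one part. If the item in (c) had a companion, then (a), applied to the companion, would make every load at least the average. One load would exceed the average, which is impossible. □

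## 3. ALGORITHM FRO WITH EXTRA ROUNDS

**Theorem 1.** *Every instance satisfies $\mathrm{FRO}(2D-1)\le\mathrm{OPT}(D)$. For every $D\ge2$, some instance satisfies $\mathrm{FRO}(2D-2)>\mathrm{OPT}(D)$.*

*Proof.* Let $\mathcal A$ be an optimal strategy, and let $\mathcal B$, $a(i)$, and $b(i)$ be as in Lemma 1 below. The ratios are non-negative and non-increasing. By Proposition 1 and summation by parts,

$$\mathrm{waste}(\mathcal B)=\sum_ir_iw_ib(i)\le\sum_ir_iw_ia(i)\le\mathrm{waste}(\mathcal A).$$

The second claim is Lemma 2. □

**Lemma 1.** *For every strategy $\mathcal A$ with $D$ non-empty rounds there is a strategy $\mathcal B$ that respects the order, has at most $2D-1$ rounds, and satisfies*

$$\sum_{i\le k}w_ib(i)\le\sum_{i\le k}w_ia(i)\qquad\text{for all }k.$$

*Here $a(i)$ is the total cost of the boxes $C_j$ with $j>i$ that share a round with $C_i$ in $\mathcal A$, and $b(i)$ is the same quantity for $\mathcal B$.*

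*Proof.* All vectors in this proof are sorted in non-increasing order and padded with zeros. Write $\mathrm{top}_\ell$ for the sum of the first $\ell$ entries. A vector $c$ *majorizes* $u$ if their sums are equal and $\mathrm{top}_\ell(c)\ge\mathrm{top}_\ell(u)$ for all $\ell$. In that case $\|c\|^2\ge\|u\|^2$, by convexity.

Let $u^k$ list the costs of the rounds of $\mathcal A$ after $C_1,\dots,C_k$ are deleted. We construct vectors $c^k$ that majorize $u^k$, starting with $c^0=u^0$.

At step $i$, the first entry of $c^{i-1}$ is at least the first entry of $u^{i-1}$, which is at least $w_i$. Hence $c^{i-1}$ has consecutive entries $\beta,\alpha$ with $\beta\ge w_i>\alpha\ge0$. Let $q$ be the position of $\beta$. We obtain $c^i$ by replacing these two entries with the single entry $\alpha+\beta-w_i$, which lies between them.

For $\ell<q$ we have $\mathrm{top}_\ell(c^i)=\mathrm{top}_\ell(c^{i-1})\ge\mathrm{top}_\ell(u^i)$. For $\ell\ge q$,

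$$\mathrm{top}_\ell(c^i)=\mathrm{top}_{\ell+1}(c^{i-1})-w_i\ge\mathrm{top}_{\ell+1}(u^{i-1})-w_i\ge\mathrm{top}_\ell(u^i).$$

For the last inequality, take the $\ell$ costliest remaining rounds together with the round of $C_i$. Thus $c^i$ majorizes $u^i$.

Call $C_i$ *closing* if step $i$ reduces the number of positive entries. The reduction is always by one, so there are $D$ closing boxes, and $C_N$ is among them. In $\mathcal B$, each closing box other than $C_N$ forms its own round. The other boxes form at most $D$ maximal runs of consecutive boxes, and each run is a round. This makes at most $2D-1$ rounds.

We claim that at step $i$

$$w_ib(i)\le(w_i-\alpha)(\beta-w_i)=\tfrac12\big(\|c^{i-1}\|^2-\|c^i\|^2-w_i^2\big).\tag{1}$$

The equality is a direct calculation. For a closing box the inequality holds because $b(i)=0$. Every box of a run, including $C_N$, has $\alpha=0$, so its step subtracts its cost from the smallest positive entry. All the boxes of a run therefore draw on the same entry, and this entry stays non-negative. Hence $b(i)\le\beta-w_i$, which proves (1).

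On the other hand, $w_ia(i)=\frac12\big(\|u^{i-1}\|^2-\|u^i\|^2-w_i^2\big)$. Summing over $i\le k$ gives

$$\sum_{i\le k}w_i\big(a(i)-b(i)\big)\ge\tfrac12\big(\|c^k\|^2-\|u^k\|^2\big)\ge0.\qquad\square$$

The construction of $\mathcal B$ does not use the probabilities. One strategy $\mathcal B$ is therefore at least as good as $\mathcal A$ for all the probability vectors that induce the given order.

**Lemma 2.** *For all $D\ge2$ and $H\ge D^2$, there is an instance with distinct ratios in which the optimal $D$-round strategy wastes less than $D^2$, while FRO with $2D-2$ rounds wastes at least $H$.*

*Proof.* Take $2D-1$ boxes with costs $1,H,1,\dots,H,1$, and let $T$ be their total cost. Let the ratios decrease strictly within $[1,1+T^{-2}]$. Give each costly box its own round and put the other $D$ boxes in one round. By Proposition 1 this wastes at most $\binom D2+\frac12$. With $2D-2$ rounds, FRO must put two consecutive boxes in the same round, which wastes at least $H$. □

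No other order that is chosen independently of $D$ has a better guarantee. In this instance any other order has positive waste however many rounds it gets, so it never matches $\mathrm{OPT}(N)$.

## 4. TYPICAL TOKENS

**Theorem 2.** *There is a deterministic polynomial time algorithm that, given a typical token and $D$, finds a strategy with at most $D+1$ rounds and cost at most $\mathrm{OPT}(D)$.*

The extra round is necessary unless P = NP, because computing $Q_2$ solves Partition. The main tool is the following approximation scheme.

**Theorem 3.** *For every fixed $\varepsilon>0$ there is a deterministic polynomial time algorithm that, given $m$ and rational sizes $x_1,\dots,x_n\in(0,1)$ with sum at most $m$, finds a partition into $m$ parts with $Q\le Q_m+\varepsilon$.*

We first derive Theorem 2, and then prove Theorem 3 in Sections 4.2–4.4.

### 4.1 The value of one extra round

*Proof of Theorem 2.* We need $D+1$ parts with $Q\le Q_D$. Assume $N\ge D+2$, since otherwise singletons suffice.

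While some box has cost at least the average load, give it its own round, delete it, and decrease $D$ by one. This is justified by Proposition 2(c). It preserves $N-D$, so it stops with $D\ge1$. Now scale the costs so that their sum is $D$. Every cost is then less than $1$. Let $R$ be the total cost of all but the $D$ costliest boxes.

Suppose that $R\le\frac12$. The $D$-th largest cost is at least $1-R\ge R$. Put each of the $D$ costliest boxes alone, and put all the others together. By repeated use of Proposition 2(c), this partition attains $Q_{D+1}\le Q_D$.

Suppose that $R>\frac12$. We show that $Q_{D+1}\le Q_D-\frac1{16}$. Theorem 3 with $m=D+1$ and $\varepsilon=\frac1{16}$ then completes the proof.

Take an optimal partition into $D$ parts, with loads $L_d$. Its largest load is at least $1$, so that part has at least two boxes, and its cheapest box has rest at least $\frac12$. By Proposition 2(a), every $L_d\ge\frac12$. Mark one costliest box in each part. The unmarked boxes have total cost at least $R$.

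If an unmarked box has cost $x\ge\frac18$, then its rest is at least half the load of its part, and hence at least $\frac14$. Moving it to a new part saves at least $2\cdot\frac18\cdot\frac14=\frac1{16}$.

Otherwise, some set of unmarked boxes has total cost $z\in[\frac18,\frac14]$, of which $z_d$ comes from part $d$. Moving this set to a new part saves

$$\sum_d(2L_dz_d-z_d^2)-z^2\ge z-2z^2>\tfrac1{16}.\qquad\square$$

**Corollary 1.** *For every fixed $\varepsilon>0$, $Q_m$ can be approximated in polynomial time within $1+\varepsilon/m$, for arbitrary sizes. For a typical token, $\mathrm{OPT}(D)$ can be approximated with $D$ rounds within $1+\varepsilon/D^2$.*

*Proof.* We may assume that there are more items than parts. Delete large items as above, and let $\tau$ be the final average load. The average never increases, so each deleted item has size at least $\tau$, and $Q_m\ge m\tau^2$. Theorem 3 gives error $\varepsilon\tau^2$. For a typical token with total cost $1$, we have $\tau\le1/D$ and $\mathrm{OPT}(D)\ge\frac12$. □

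### 4.2 A linear program

Assume $m\le n$. Let $h\ge4$ be a constant that depends only on $\varepsilon$, chosen at the end, and let $\eta=2^{-h}$. All constants in $O(\cdot)$ below are absolute.

Let $K$ be the least integer greater than $h$ with $2^{-K}\le\varepsilon/(4nm)$. Round the sizes down to multiples of $2^{-K}$ and set aside the items that become zero. Restoring the sizes increases $Q$ by at most $2m\cdot n2^{-K}\le\varepsilon/2$ for any partition. It therefore suffices to achieve error $\varepsilon/2$ for the rounded sizes, which we again denote by $x_1\le\dots\le x_n$.

**Cells:** For $h\le k\le K$, the *level-$k$ cells* are obtained by dividing each interval $[2^{-a},2^{-a+1})$, $1\le a\le k$, into $2^k$ equal half-open intervals. There are $k2^k$ cells, and they partition $[2^{-k},1)$. Two numbers in the same cell differ by at most $2^{-k}$ times any number in that cell.

**Classes and types:** Fix an optimal partition, with loads $L^*_d$ and rests $R_i$. By Proposition 2(a), $R_i\le1$ and $L_d^*<2$. By Proposition 2(b), after interchanging items of equal size, $R_1\ge\dots\ge R_n$.

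The items with $x_i<\eta$ are *small* and form one class. The other items are *large*. Two large items are in the same class if they lie in the same level-$h$ cell and have the same value of $\lfloor R_i/\eta\rfloor$. Each class is an interval of indices, and there are $O(h2^h)$ classes.

The *type* of a part specifies how many items it has from each large class. A part has fewer than $2/\eta$ large items, so the number of possible types is a constant. We guess the boundaries of the classes and the number of parts of each type. There are polynomially many guesses. We try all of them, abandon any run that fails or exceeds the time bound, and keep the best partition found. From now on we analyze the correct guess.

**The program:** A *configuration* for part $d$ is a multiset $F$ of items that has the type of $d$ and has load $x(F)\le2$. All sums over the items of $F$ are taken with multiplicity. Let $F(i)$ be the multiplicity of item $i$. We solve

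$$\min\sum_{d,F}y_{d,F}\,x(F)^2\quad\text{s.t.}\quad\sum_Fy_{d,F}=1\ \ \forall d,\qquad\sum_{d,F}y_{d,F}F(i)=1\ \ \forall i,\qquad y\ge0 .$$

The optimum is at most $Q_m$.

The program can be solved in polynomial time. The configurations for $d$ correspond to paths in an acyclic graph. A node records the number of large items chosen so far, in a fixed order of the classes, and the current load. An arc adds one item, and a final arc to the sink costs the square of the load. The graph has polynomial size because $2^K$ is polynomial in $n$. We solve the equivalent program with one unit flow for each part, and decompose the flows into paths.

This gives an optimal solution $y^0$ with polynomial support. A pair $(d,F)$ with $y^0_{d,F}>0$, and likewise its configuration $F$, is called *used*. The rest of an item $i$ in $F$ is $x(F)-x_i$.

**Lemma 3.** *(a) Let $i\in F$ and $j\in F'$ belong to the same class, where $F$ and $F'$ are used. If $x_i<x_j$, then $x(F)-x_i\ge x(F')-x_j$.*

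*(b) For each class, the loads of the used configurations that meet it lie in an interval of length $10\eta$.*

*Proof.* Types are preserved when we swap two items of the same class or move a small item. Suppose that such an exchange between two used pairs lowers the sum of their squared loads. Then it also lowers the larger load, so it yields two valid configurations. Shifting a little weight to them would improve $y^0$. Hence the calculations of Proposition 2 apply. They prove (a), and they show that

$$x(F)\le x(F')+\eta\quad\text{if $F,F'$ are used and $F$ contains a small item.}\tag{2}$$

This proves (b) for the small class.

For a used pair let $e(d,F)=x(F)-L_d^*$. Let $\sigma(d,F)$ be the total size of the small items in $F$ minus that in part $d$ of the optimal partition. The large items of these two sets can be matched within cells, so $|e-\sigma|\le2\eta$.

We claim that $|e|\le4\eta$ for every used pair. This is clear when $\sigma=0$. The $y^0$-weighted sum of $\sigma$ is zero. So any other used pair is one of two used pairs with $\sigma(d,F)>0>\sigma(d',F')$. Then $F$ contains a small item, and so does part $d'$ of the optimal partition. By (2) and Proposition 2(a),

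$$e(d,F)-e(d',F')=\big(x(F)-x(F')\big)+\big(L^*_{d'}-L^*_d\big)\le2\eta .$$

Since $e(d,F)\ge-2\eta$ and $e(d',F')\le2\eta$, the claim follows.

Now let a used pair $(d,F)$ meet a large class. Part $d$ of the optimal partition contains an item $i$ of this class, and $L_d^*=x_i+R_i$. By the definition of the class, this number lies in a fixed interval of length $2\eta$. Together with the claim, this proves (b). □

### 4.3 Grouping the items

An item is *liquid at level $k$* if $x_i<2^{-k}$. We partition the other items into *level-$k$ groups*. At level $h$ the groups are the large classes.

For $h<k\le K$, define a *kind* to be a maximal set of items with the same class and the same size. Give each occurrence of an item $i$ in a used configuration $F$ the *label* $\lfloor2^k(x(F)-x_i)\rfloor$. A kind is *narrow* if all the occurrences of its items have the same label. Among the non-liquid items, the narrow kinds with the same class, level-$k$ cell, and label form one group. Every other kind is a group by itself.

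**Lemma 4.** *(a) Every level-$(k+1)$ group is contained in a level-$k$ group or consists of items that are liquid at level $k$.*

*(b) Every level-$k$ group lies in one level-$k$ cell. Either its items have equal sizes, or the loads of the used configurations that meet it lie in an interval of length $10\cdot2^{-k}$.*

*(c) The number $g_k$ of level-$k$ groups is $O(k2^k)$.*

*Proof.* Part (a) holds because groups lie within classes, and the cells and labels of level $k+1$ refine those of level $k$.

At level $h$, part (b) is Lemma 3(b). At higher levels, in a group of narrow kinds both the sizes and the rests vary by at most $2^{-k}$.

For (c), consider one class. By Lemma 3(b) its rests lie in an interval of length $11\eta$, so it has $O(2^{k-h})$ different labels. List its kinds by increasing size. By Lemma 3(a), the labels never increase from one kind to the next. Hence only $O(2^{k-h})$ kinds are not narrow. The narrow kinds form at most as many groups as the number of labels plus the number of cells that the class meets.

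The classes are intervals of indices, so the numbers of cells that they meet sum to at most $k2^k+O(h2^h)$. Summing over the $O(h2^h)$ classes proves (c). □

### 4.4 Rounding

We pass from level $K$ down to level $h$. Each step fixes all but $O(k2^k)$ parts and loses $O(4^{-k})$ for each remaining part.

A *level-$k$ state* $(M,y,s)$ consists of a set $M$ of parts, non-negative weights $y$ on the used pairs with $d\in M$, and modified sizes $s(i)$. It must satisfy three conditions.

1. The weights of each part in $M$ sum to $1$. For each level-$k$ group $G$, the number $n_G=\sum_{d,F}y_{d,F}\sum_{i\in G}F(i)$ is an integer.
2. On each level-$k$ group $G$, the function $s$ has a constant value $s_G$, which lies between the smallest and the largest $x_i$ in $G$.
3. Every item satisfies $|s(i)-x_i|\le2^{-k}x_i$.

For non-liquid items, condition 3 follows from condition 2. Write $s(F)=\sum_{i\in F}s(i)$. The *value* of the state is $\sum y_{d,F}\,s(F)^2$. Its *liquid volume* $V$ is the $y$-weighted total of $s$ over the occurrences of liquid items.

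A *packing* of the state distributes among the parts in $M$ the following: $n_G$ indivisible pieces of size $s_G$ for each group $G$, and a volume $V$ of liquid, which may be divided freely.

**Lemma 5.** *Given a level-$k$ state, we can compute a packing in which every load is at most $4-10\cdot2^{-k}$ and $Q$ exceeds the value of the state by at most*

$$E_k=53\sum_{j=h}^{k-1}4^{-j}(g_{j+1}+1).$$

*Proof.* We use induction on $k$. Note that $s(F)\le2(1+\eta)\le4-10\eta$ in every state.

At level $h$, all the configurations of a part have the same number of items from each group. Give the part these pieces and its $y$-average amount of liquid. Its load is then the average of $s(F)$, so $Q$ is at most the value by convexity.

Now let $(M,y,s)$ be a level-$(k+1)$ state.

*Fixing parts.* Consider all the non-negative weights on the used pairs of $M$ that have unit sums, the same numbers $n_G$, and the same $V$. Replace $y$ by a vertex of this polytope with minimum value. The vertex has at most $|M|+g_{k+1}+1$ positive coordinates. Hence the set $M'$ of parts with more than one configuration satisfies $|M'|\le g_{k+1}+1$. Pack every other part according to its single configuration, which costs exactly its share of the value. What remains is a level-$(k+1)$ state $(M',y,s)$.

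*Merging groups.* For each level-$k$ group $G$, let $s'_G$ be the mean size of the pieces of $(M',y,s)$ that belong to subgroups of $G$. If there are no such pieces, use any original size in $G$. For items that are liquid at level $k$, let $s'=s$. Then $(M',y,s')$ is a level-$k$ state. Its value exceeds that of $(M',y,s)$ by

$$\sum_G\sum_{d,F}y_{d,F}\sum_{i\in F,\ i\in G}\big(s'(F)+s(F)-2\ell_G\big)\big(s'(i)-s(i)\big).\tag{3}$$

Here the constants $\ell_G$ are arbitrary, because the weighted sum of $s'(i)-s(i)$ over each group is zero.

A group with equal sizes contributes nothing to (3). For any other group, take $\ell_G$ to be the midpoint of the interval in Lemma 4(b). Both $s(F)$ and $s'(F)$ are within $2\cdot2^{-k}$ of $x(F)$, so the first factor has absolute value at most $14\cdot2^{-k}$. The second factor has absolute value at most $2^{-k}x_i$. Since $x(F)\le2$, the sum (3) is at most $28\cdot4^{-k}|M'|$.

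By induction we obtain a packing of $(M',y,s')$. Number the parts of $M'$ so that their loads satisfy $L_1\le L_2\le\cdots$. We turn this packing into a packing of $(M',y,s)$.

*Restoring pieces.* For each level-$k$ group, replace its pieces of mean size by the actual level-$(k+1)$ pieces, giving larger pieces to earlier parts. The load of part $d$ changes by some $\Delta'_d$ with $|\Delta'_d|\le2^{-k}L_d$. Chebyshev's sum inequality, applied to each group, gives $\sum_dL_d\Delta'_d\le0$.

*Restoring liquid.* The level-$k$ liquid stands for the level-$(k+1)$ liquid together with some pieces of size less than $2^{-k}$. Lay all of these along a segment. Cut the segment into consecutive portions whose lengths are the amounts of liquid in parts $1,2,\dots$. Move each cut that falls inside a piece to the right end of that piece, and give each part its new portion.

The $d$-th cut moves by some $\theta_d\in[0,2^{-k})$, and $\theta_0=\theta_{|M'|}=0$. The load of part $d$ changes by $\Delta''_d=\theta_d-\theta_{d-1}$. Thus $|\Delta''_d|\le2^{-k}$ and

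$$\sum_dL_d\Delta''_d=\sum_{d<|M'|}\theta_d(L_d-L_{d+1})\le0 .$$

The total change $\Delta_d=\Delta_d'+\Delta_d''$ satisfies $|\Delta_d|\le5\cdot2^{-k}$. So the new loads are at most $4-10\cdot2^{-k-1}$, and $Q$ grows by

$$2\sum_dL_d\Delta_d+\sum_d\Delta_d^2\le25\cdot4^{-k}|M'| .$$

Together with (3), the loss at this level is at most $53\cdot4^{-k}(g_{k+1}+1)$. □

*Proof of Theorem 3.* At level $K$ no item is liquid, and each cell contains at most one multiple of $2^{-K}$. Hence the set of all parts, the weights $y^0$, and the sizes $x$ form a level-$K$ state with $n_G=|G|$. A packing of this state is a partition of the items. By Lemmas 4(c) and 5, we find one with

$$Q\le Q_m+O\Big(\sum_{j\ge h}j2^{-j}\Big)=Q_m+O(h2^{-h}).$$

Choose $h$ so that the error is at most $\varepsilon/2$.

There are $O(K)$ levels, and each solves one linear program of polynomial size. In total we compute at most $nK$ means, each dividing by an integer that is at most $n$. So all the modified sizes and liquid volumes have a common denominator of polynomial length. The weights are vertices of polytopes with these data, and they have polynomial length too. □

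## 5. ARBITRARY TOKENS

Theorem 2 fails as soon as the ratios may differ slightly. Small differences suffice to keep many copies of a hard instance apart, and an extra round can help only one copy.

**Theorem 4.** *Fix $0<\delta<1$. Unless P = NP, no polynomial time algorithm always finds a strategy with at most $D+D^{1-\delta}$ rounds and cost at most $\mathrm{OPT}(D)$. This holds even if the costs and the unnormalized probabilities are polynomially bounded integers and all the ratios are within a factor $1+1/N$ of each other.*

*Proof.* We reduce from 3-Partition [6]. We are given integers $a_1,\dots,a_{3m}\in(B/4,B/2)$ in unary, with sum $T=mB$. It is NP-complete to decide whether they can be split into $m$ sets of sum $B$. Let

$$q=\big(4(m+1)B^2\big)^{\lceil1/\delta\rceil},\qquad\gamma=\frac1{2q^2T^2},\qquad Z=\frac12\Big(mB^2-\sum_ia_i^2\Big),$$

so that $0<Z\le T^2/2$.

The instance has $2q$ blocks of boxes. Each odd block is a *copy*, with costs $a_1,\dots,a_{3m}$. Each even block is a single *separator* of cost $qT^2/\gamma$. All the boxes in block $j$ have ratio $1+(2q-j)\gamma$. Let $D=q(m+1)$. Since $N=q(3m+1)\le qT^2$, the ratios lie in $[1,1+1/N]$. Multiplying the probabilities by $1/\gamma$ makes all the numbers polynomially bounded integers.

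Suppose that a copy is split into $k$ rounds with costs $L_1,\dots,L_k$. The sum of $a_ia_j$ over its pairs $i<j$ that share a round is

$$\frac12\Big(\sum_dL_d^2-\sum_ia_i^2\Big)=Z+\frac12\sum_d(L_d-B)^2-\frac12(k-m)B^2.\tag{4}$$

If the 3-Partition instance has a solution, search the blocks in order. Use $m$ rounds of cost $B$ for each copy and one round for each separator. By Proposition 1 and (4), this $D$-round strategy wastes at most $(1+2q\gamma)qZ\le qZ+1$.

Suppose that there is no solution, and that some strategy with at most $D+t$ rounds, $t=D^{1-\delta}$, wastes at most $qZ+1$. Consider a separator and any other box. If they share a round or are unlocked in the wrong order, this pair alone wastes at least $qT^2>qZ+1$. Hence the blocks are searched in order and in disjoint rounds, and the copies use at most $qm+t$ rounds in total.

In each copy some round has $L_d\ne B$, so $\sum_d(L_d-B)^2\ge1$. All the ratios are at least $1$. Summing (4) over the copies shows that the waste is at least $qZ+\frac12(q-tB^2)$. But

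$$tB^2\le(m+1)B^2q^{1-\delta}\le q/4 ,$$

so the waste is at least $qZ+3q/8>qZ+1$, a contradiction.

An algorithm as in the theorem therefore returns a strategy with waste at most $qZ+1$ if and only if the 3-Partition instance has a solution. □

## 6. OPEN PROBLEMS

For arbitrary tokens, Theorems 1 and 4 determine the exponent of the number of extra rounds, but they leave a gap between $D^{1-\delta}$ and $D-1$. We do not know whether $\lceil(1+\varepsilon)D\rceil$ rounds suffice in polynomial time for every fixed $\varepsilon>0$.

The instances of Theorem 4 have many different ratios. It would be interesting to know whether one extra round suffices when the number of different ratios is bounded.

Finally, the guessing step of Section 4.2 makes the exponent of the running time depend on $\varepsilon$. Can Theorem 3 be achieved in time $f(\varepsilon)\cdot n^{O(1)}$?

## 7. REFERENCES

[1] N. Alon, Y. Azar, G. J. Woeginger, and T. Yadid. Approximation schemes for scheduling on parallel machines. *J. Scheduling*, 1(1):55–66, 1998.

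[2] A. Bar-Noy, P. Cheilaris, Y. Feng, and A. Levin. Finding mobile data under delay constraints with searching costs. In *Proc. ACM Symposium on Principles of Distributed Computing (PODC)*, 2010.

[3] M. Buchem, L. Rohwedder, T. Vredeveld, and A. Wiese. Additive approximation schemes for load balancing problems. arXiv:2007.09333, 2020.

[4] N. N. Chan and K.-H. Li. Diagonal elements and eigenvalues of a real symmetric matrix. *J. Math. Anal. Appl.*, 91(2):562–566, 1983.

[5] L. Chen, L. Tao, and J. Verschae. Tight running times for minimum $\ell_q$-norm load balancing: beyond exponential dependencies on $1/\epsilon$. arXiv:2107.06261, 2021.

[6] M. R. Garey and D. S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.

[7] T. Gonzalez and S. Sahni. Preemptive scheduling of uniform processor systems. *J. ACM*, 25(1):92–101, 1978.

[8] K. Jansen, F. Ohnesorge, and B. Schumacher. A constructive FPT algorithm for integer cone optimization with convex costs. arXiv:2609.31328, 2026.

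[9] N. Karmarkar and R. M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. In *Proc. IEEE Symposium on Foundations of Computer Science (FOCS)*, pages 312–320, 1982.

[10] OpenAI. Additive hardness and unbounded configuration gaps in bin packing. Preprint, github.com/openai/math, 2026.

[11] T. Roughgarden. Resource augmentation. arXiv:2007.13234, 2020.
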